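# When Is Phase Shift Keying Outage-Optimal for Fading Channels with Phase-Quantized Output?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quasi-static fading channel with $n$ transmit antennas, one receive antenna, $b$-bit phase-quantized output, and channel state information at the receiver only. The fading density is continuous, positive and bounded by a Gaussian, which covers nondegenerate Rayleigh and Rician fading. For every $\varepsilon\in(0,1)$ we determine the $\varepsilon$-outage capacity exactly at all SNRs above a threshold. The only optimal inputs there are $2^b$-phase shift keying (PSK) constellations sent on one fixed beam. Under i.i.d. Rayleigh fading, additional transmit antennas then give no gain, and the threshold is $\frac{4^b}{\pi\varepsilon^2}\big(\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon+O(1)\big)$ as $\varepsilon\to0$. For rates close to $b$ and SNR at least one, we also find the minimum outage probability up to constant factors. Finally, for one transmit antenna, Rayleigh fading and rates close to $b$, no circularly symmetric input is optimal at any SNR.

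## I. Introduction

A receiver that keeps only a few bits per sample saves power, but it also changes which signals should be sent. With one-bit converters and a channel known at the transmitter, antipodal signaling achieves the capacity of the real Gaussian channel [3], and beamformed QPSK achieves that of the multiple-input single-output (MISO) channel [4]. Bernardo, Zhu and Evans [1], [2] studied $b$-bit phase quantizers and gave $2^b$-PSK as the optimal input for static and several ergodic fading models.

Less is known about slow fading without feedback. Krone and Fettweis [5] compared conventional constellations for one-bit receivers and found high-order PSK to have the lowest outage probability. The computations in [1] show the outage exponent of $2^b$-PSK falling from $1$ to $1/2$ at high rates, while the uniform distribution on a circle ($\infty$-PSK) keeps exponent $1$. The exponent $1/2$ also governs uncoded error rates [6]. The outage-optimal input was left open in [1]. Without quantization, the i.i.d. Rayleigh MISO problem was solved by Abbe, Huang and Telatar [7]. At a small outage level it is then optimal to use all antennas, whatever the SNR. All of this suggests spreading the input over phases and antennas.

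We prove that the opposite holds at any fixed outage level once the SNR is high enough. For a single receive antenna and the fading laws in (2), the results are as follows.

- Above an SNR threshold, the $\varepsilon$-outage capacity is achieved only by $2^b$-PSK on one beam. We locate the threshold as $\varepsilon\to0$, including its leading constant and second term (Theorem 1). The gap between this capacity and $b$ is exponentially small in the SNR. Every circularly symmetric input leaves a gap of order at least $\mathrm{SNR}^{-1/2}$.
- For rates close to $b$ and SNR at least one, the better of single-beam PSK and isotropic signaling has the minimum outage probability up to a constant factor (Theorem 2).
- For one antenna, Rayleigh fading and rates close to $b$, $\infty$-PSK is not exactly optimal at any SNR (Theorem 3).

The optimization is over all input distributions under an average power constraint. We do not compute the implied constants, and we do not identify the exact optimizer below the threshold.

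## II. System Model

Let $M=2^b$ with $b\ge1$, and write $g\cdot x=\sum_i g_ix_i$ for $g,x\in\mathbb C^n$. The receiver observes the index $Y$ of the sector containing
$$Z=G\cdot X+N.\tag{1}$$
The $M$ sectors have their boundaries at the multiples of $2\pi/M$. The noise is $N\sim\mathcal{CN}(0,1)$, and an input law $\mu$ is feasible if $\mathbb E|X|^2\le1$. The fading vector $G=\sqrt S\,G_0$ is known only at the receiver, and $S$ is the SNR. We assume that $G_0$ has a continuous density $p$ with
$$0<p(g)\le Ae^{-\kappa|g|^2}\tag{2}$$
for some $A>0$ and $\kappa\in(0,1]$. For $B\subset\mathbb C^n$ we write $\Pr(B)=\Pr\{G\in B\}$.

Let $W_y(u)$ be the probability that $u+N$ lies in sector $y$, and let $w(u)=-\sum_yW_y(u)\log_2W_y(u)$. Then
$$I(X;Y\mid G=g)\le b-L_\mu(g),\qquad L_\mu(g)=\int w(g\cdot x)\,d\mu(x).\tag{3}$$
As in [1], an outage at rate $R=b-\delta$ occurs when this mutual information is below $R$. Let $P^*(\delta,S)$ be the infimum of the outage probability over feasible inputs. The $\varepsilon$-outage capacity is
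$$C_\varepsilon(S)=\sup\{b-\delta:\ P^*(\delta,S)\le\varepsilon\}.\tag{4}$$

Let $\Gamma$ be the group of $M$-th roots of unity. For a unit vector $v$, *PSK on the beam $v$* is the uniform distribution on $\Gamma v$. The distance from $u$ to the sector boundaries is $d(u)=\min_{\gamma\in\Gamma}|\operatorname{Im}\gamma u|$.

Positive constants $c,C$ may depend on $b,n,p$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants. Put $\varphi(s)=h_2(Q(\sqrt2s))$, where $h_2$ is the binary entropy in bits and $Q$ is the Gaussian tail function. The function $\varphi$ is even and strictly decreasing on $[0,\infty)$. It and its first two derivatives are $O(e^{-s^2/2})$, and the usual tail estimates give
$$\varphi(s)\asymp(1+s)e^{-s^2}\quad(s\ge0),\qquad \varphi''(s)\asymp s^3e^{-s^2}\quad(s\text{ large}).\tag{5}$$
Define $a>0$ by $\varphi(a)=\delta$, so that $a^2\sim\ln(1/\delta)$. **Throughout, $\delta$ is below a small constant $\delta_0$ that does not depend on $S$.**

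In polar coordinates $g=r\omega$ with $|\omega|=1$, put $f_\omega(r)=S^{-n}p(r\omega/\sqrt S)r^{2n-1}$ and $F_\omega(r)=\int_0^rf_\omega$. By (2),
$$F_\omega(r)\asymp\min\{1,(r^2/S)^n\},\qquad rf_\omega(r)\le C(r^2/S)^ne^{-\kappa r^2/S}\le CF_\omega(r).\tag{6}$$
Let $\mathcal B=\{|g|\le Ka\sqrt S\}$, where $K^2=(8n+16)/\kappa$. Integrating (6) along rays shows that every set $B$ that is star-shaped about $0$ satisfies
$$\Pr(tB)\ge t^C\Pr(B)\quad(0<t\le1),\qquad \Pr(B\setminus\mathcal B)\le C\delta^{4n+8}\Pr(B).\tag{7}$$

Finally, put $\ell_x(g)=\operatorname{Im}(g\cdot x)$. The map $x\mapsto\ell_x$ is an isometry from $\mathbb R^{2n}$ onto its dual. If the real lines through unit vectors $x,y$ meet at angle $\psi$, then (2) gives, for intervals $I,J$,
$$\Pr\{\ell_x(G)\in I\}\le\frac{C|I|}{\sqrt S},\qquad \Pr\{\ell_x(G)\in I,\ \ell_y(G)\in J\}\le\frac{C|I||J|}{S\sin\psi}.\tag{8}$$

## III. Outage-Optimal Input for the Phase-Quantized Fading Channel

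Outage probability is not convex in the input law, so the Kuhn–Tucker conditions used for capacity problems [8] cannot certify an optimum. We instead narrow down an arbitrary global optimizer. A counting argument finds a beam near which it has some mass. A necessary Kuhn–Tucker condition then puts all of its mass near that beam, and Jensen's inequality collapses the mass to one PSK constellation.

### A. Reduction to the conditional entropy

For a function $f$, write $Df(g)=-\frac{d}{dr}f(rg)\big|_{r=1}$.

**Lemma 1.** *The function $w$ has the following properties, where $d=d(u)$.*

1. *$\varphi(d)\le w(u)\le\frac M2\varphi(d)$.*
2. *$Dw(u)\ge0$, with strict inequality if $d>0$.*
3. *$|\nabla w(u)|\le C(1+d)\varphi(d)$ and $\|\nabla^2w(u)\|\le C$.*
4. *For $|\arg u|\le\pi/M$, the function $w(u)-\varphi(\operatorname{Im}u)$ and its first two derivatives are $O(e^{-c|u|^2})$.*
5. *For some $a_0$, $w$ is convex on each of the $M$ convex components of $\{d>a_0\}$, and $Dw\ge cd^2w$ there.*

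*Proof.* See Appendix A. Monotonicity in the amplitude was stated in [1], and we give a separate proof. ∎

Put $O_\mu=\{g:L_\mu(g)>\delta\}$. For the point mass $[x]$ at $x$, write $O_x=\{g:w(g\cdot x)>\delta\}$.

**Proposition 1.** *$P^*(\delta,S)=\min_\mu\Pr(O_\mu)$, where $\mu$ ranges over feasible laws. PSK on the beam $v$ has outage probability $\Pr(O_v)$.*

*Proof.* We use the symmetrization of [1]. Averaging $\mu$ over $\Gamma$ preserves its power and $L_\mu$, and makes $Y$ uniform. This gives equality in (3). The feasible set is weakly compact, and $L_\mu(g)$ is continuous in $\mu$. By Fatou's lemma $\Pr(O_\mu)$ is lower semicontinuous, so the minimum is attained. ∎

We may therefore work with unsymmetrized laws and move any point within its $\Gamma$-orbit. Let
$$P_{\rm PSK}(\delta,S)=\min_{|v|=1}\Pr(O_v).$$
For a unit vector $v$, Lemma 1.1, (2) and (5) give
$$\{d(g\cdot v)<a\}\subset O_v\subset\{d(g\cdot v)<a+C/a\},\qquad \Pr(O_v)\asymp\min\{1,a/\sqrt S\}.\tag{9}$$

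If $L_\mu(g)<1$, then $d(g\cdot x)>0$ on a set of positive $\mu$-mass, so $DL_\mu(g)>0$. Hence $O_\mu=\{r\omega:r<r(\omega)\}$ for a radius function $r(\omega)\in(0,\infty]$. The level set $\Sigma=\{L_\mu=\delta\}$ is a $C^1$ hypersurface and has probability zero.

### B. Concentration near one beam

**Lemma 2.** *There are constants $c_1,C_1$ with the following property. Let $S\ge1$ and $a^{-2}\ln a\le\zeta\le1$. Suppose that a feasible $\mu$ satisfies*
$$\Pr(O_\mu)\le P_{\rm PSK}\qquad\text{and}\qquad\Pr(O_\mu)<c_1\Big(\frac{\zeta^2}{\delta^2S}\Big)^n.$$
*Then there are a unit vector $v$ and a set $\mathcal K$ with $\mu(\mathcal K)\ge a^{-6n}$ such that*
$$d(g\cdot x)\le(1+\zeta)\Big(d(g\cdot v)+\frac{|g|}{a^2\sqrt S}\Big)\qquad(x\in\mathcal K,\ g\in\mathbb C^n).\tag{10}$$
*Moreover,*
$$\{g\in\mathcal B:\ d(g\cdot v)\le(1-C_1\zeta)a\}\subset O_\mu.\tag{11}$$

*Proof.* See Appendix B. ∎

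Although $\mathcal K$ may have little mass, (11) says that it already causes almost all the outages of PSK on the beam $v$.

### C. A Kuhn–Tucker condition and the location of the mass points

Fix $\varepsilon_0<1$. In this subsection and Appendices C and D, the constants and $\delta_0$ may also depend on $\varepsilon_0$. Assume that
$$P_{\rm PSK}(\delta,S)\le\varepsilon_0,\qquad a^2\delta\sqrt S\le c_*,\tag{12}$$
where $c_*\le1$ is a small constant chosen in Appendix D. Since $O_v\supset\{|g|<a\}$, these conditions imply $ca^2\le S\le\delta^{-2}$.

Let $\mu$ minimize $\Pr(O_\mu)$, and write $O=O_\mu$ and $L=L_\mu$. Set $\zeta=a^{-2}\ln a$. Then $\zeta^2/(\delta^2S)\ge\ln^2a$, so Lemma 2 applies and supplies $v$ and $\mathcal K$. Combining $\Pr(O)\le\Pr(O_v)$ with (7)–(9) and (11) gives
$$\Pr\big(O\cap\{d(g\cdot v)>a\}\big)\le\frac{C\ln a}{a\sqrt S}.\tag{13}$$

With $r=r(\omega)$, define a number $\lambda$ and a measure $\nu$ on $\Sigma$ by
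$$\lambda=\frac12\int_{r<\infty}rf_\omega(r)\,d\omega,\qquad d\nu=\frac{rf_\omega(r)}{DL(r\omega)}\,d\omega=\frac{S^{-n}p(g/\sqrt S)}{|\nabla L(g)|}\,d\,\mathrm{area}(g).\tag{14}$$

**Lemma 3.** *Under (12), $\mu$-almost every $x$ satisfies*
$$|x|\le1+C\zeta,\qquad \Psi(x):=\int_\Sigma w(g\cdot x)\,d\nu(g)\le\frac{Ca}{\sqrt S}.$$

*Proof.* See Appendix C. ∎

The quantity $\Psi(x)$ is the marginal outage cost of sending $x$. Points away from the PSK constellation cost more than Lemma 3 allows.

**Lemma 4.** *Under (12), after moving points within their $\Gamma$-orbits, $\mu$-almost every $x$ has the form $x=tv+y$, where $0.9\le t\le1.1$, $y$ is orthogonal to $v$ in $\mathbb R^{2n}$, and $|y|\le1/(40K\sqrt S)$.*

*Proof.* See Appendix D. ∎

**Proposition 2.** *Under (12), $P^*=P_{\rm PSK}$. The outage-optimal inputs are exactly the PSK inputs on beams attaining $P_{\rm PSK}$.*

*Proof.* Take $\mu$ as in Lemma 4, let $\bar x$ be its mean, and put $\chi=1-|\bar x|^2$. The variance of $\mu$ is at most $\chi$. We show that $\chi=0$.

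Let $g\in\mathcal B$. If $d(g\cdot v)<a/2$, then $g\in O$ by (11). Otherwise the bound $|g\cdot y|\le a/40$ puts all the points $g\cdot x$ in one component of $\{d>a_0\}$. Jensen's inequality then gives $L(g)\ge w(g\cdot\bar x)$. Thus $O_{\bar x}\cap\mathcal B\subset O$.

For any $g$, Taylor's formula and Lemma 1.3 give $L(g)\ge w(g\cdot\bar x)-C|g|^2\chi$. Consider a shell $T\le|g|/\sqrt S\le T+1$ with $T\in\{Ka,Ka+1,\dots\}$. In this shell, points of $O_{\bar x}\setminus O$ satisfy
$$\delta<w(g\cdot\bar x)\le\delta+e_T,\qquad e_T=CT^2S\chi.$$
On each ray these points occupy a length of at most $(T+1)\sqrt S\,e_T/\delta$. This is trivial if $e_T>\delta$. Otherwise it follows from Lemma 1.5, which gives $Dw\ge\delta$ wherever $\delta\le w\le2\delta$. Summing over the shells,
$$\Pr(O_{\bar x}\setminus O)\le\frac{CS\chi}{\delta}\sum_TT^{2n+2}e^{-\kappa T^2}\le C\delta^{4n+5}\chi.$$

Let $v'=\bar x/|\bar x|$. The set $O_{\bar x}$ is the dilation of $O_{v'}$ by $1/|\bar x|$, and $1+\chi/2\le1/|\bar x|\le2$. The directions with $d(\omega\cdot v')\ge c$ have measure bounded below. On them, the radius of $O_{v'}$ lies in $[a,Ca]\subset[1,C\sqrt S]$, where $f_\omega\ge cS^{-n}\ge c\delta^{2n}$. Hence $\Pr(O_{\bar x})\ge\Pr(O_{v'})+c\delta^{2n}\chi$, and
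$$P_{\rm PSK}\ge\Pr(O)\ge P_{\rm PSK}+(c\delta^{2n}-C\delta^{4n+5})\chi.$$
So $\chi=0$, and $\mu$ is a point mass at a unit vector.

By (3), every outage-optimal input minimizes $\Pr(O_\mu)$. It is therefore supported on a single orbit $\Gamma v'$, where $v'$ attains $P_{\rm PSK}$. Choose $g$ with $w(g\cdot v')=\delta$. The transition matrix from this orbit to $Y$ is doubly stochastic. After relabeling it is strictly diagonally dominant, hence invertible. Unequal probabilities would thus make (3) strict at $g$. A neighborhood of $g$ would then be in outage, and it contains an open set outside $O_{v'}$. The probabilities must therefore be equal. ∎

### D. The threshold and the outage capacity

The second condition in (12) is sharp up to the value of its constant.

**Proposition 3.** *There is a constant $C_*$ such that $P^*<P_{\rm PSK}$ whenever $\delta\le\delta_0$ and $a^2\delta\sqrt S\ge C_*$.*

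*Proof.* See Appendix E. ∎

Put $q(t)=\min_{|v|=1}\Pr\{d(G_0\cdot v)\le t\}$. This function increases continuously and strictly from $0$ to $1$. By (2), $q(t')-q(t)\asymp t'-t$ for $0\le t<t'\le1$. Define
$$t_\varepsilon=q^{-1}(\varepsilon),\qquad\delta_\varepsilon(S)=\inf\{\delta>0:P_{\rm PSK}(\delta,S)\le\varepsilon\}.$$

**Theorem 1.** *Fix $b,n\ge1$ and a continuous fading density satisfying (2).*

*(a) For every $\varepsilon\in(0,1)$ and all sufficiently large $S$,*
$$C_\varepsilon(S)=b-\delta_\varepsilon(S).\tag{15}$$
*The inputs achieving this capacity are exactly the $2^b$-PSK inputs on beams attaining $P_{\rm PSK}(\delta_\varepsilon(S),S)$. Moreover,*
$$\varphi(t_\varepsilon\sqrt S)\le\delta_\varepsilon(S)\le2^{b-1}\varphi(t_\varepsilon\sqrt S).\tag{16}$$

*(b) Let $S^*(\varepsilon)$ be the infimum of the numbers $S_0$ such that (15) holds for all $S\ge S_0$. As $\varepsilon\to0$,*
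$$S^*(\varepsilon)=t_\varepsilon^{-2}\Big(\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon+O(1)\Big).$$

*(c) If $G_0\sim\mathcal{CN}(0,I_n)$, then the right side of (15) does not depend on $n$, and*
$$S^*(\varepsilon)=\frac{4^b}{\pi\varepsilon^2}\Big(\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon+O(1)\Big).$$

*Proof.* Lemma 1.1 gives (16). Put $y=t_\varepsilon^2S$. Once $y$ exceeds a constant, $\delta=\delta_\varepsilon(S)$ is below $\delta_0$, and (5) and (16) give
$$a^2\delta\sqrt S\asymp y^2e^{-y}/t_\varepsilon.\tag{17}$$
The probability $\Pr(O_v)$ is continuous in $(\delta,v)$ and strictly decreasing in $\delta$. Thus $P_{\rm PSK}(\delta_\varepsilon,S)=\varepsilon$.

Suppose that Proposition 2 applies at $\delta_\varepsilon$. An input with outage at most $\varepsilon$ at a rate $R\ge b-\delta_\varepsilon$ is optimal at rate $b-\delta_\varepsilon$, and so is PSK. The definition of $\delta_\varepsilon$ then forces $R=b-\delta_\varepsilon$. For fixed $\varepsilon$, the right side of (17) tends to zero as $S\to\infty$. This proves (a).

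If Proposition 3 applies instead, some $\mu$ has $\Pr\{L_\mu(G)>\delta_\varepsilon\}<\varepsilon$. Its level set has probability zero, so the inequality persists for a slightly smaller $\delta$, and (15) fails. Now take $\varepsilon_0=1/2$ and use $t_\varepsilon\asymp\varepsilon$. Let $y_\varepsilon=\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon$. For a large constant $C$ and small $\varepsilon$, (17) shows that Proposition 2 applies for all $y\ge y_\varepsilon+C$, and Proposition 3 applies at $y=y_\varepsilon-C$. This proves (b).

In (c), $G_0\cdot v\sim\mathcal{CN}(0,1)$ for every $n$ and $v$. Integrating its density along the $2M$ half-lines that form $\{d=s\}$ gives
$$q(t)=\frac M{\sqrt\pi}\int_0^te^{-s^2}\operatorname{erfc}\Big(s\cot\frac\pi M\Big)\,ds.$$
Hence $t_\varepsilon=\frac{\sqrt\pi}{M}\varepsilon\,(1+O(\varepsilon))$. ∎

For example, with $b=1$, i.i.d. Rayleigh fading and any number of transmit antennas,
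$$C_\varepsilon(S)=1-h_2\Big(Q\big(\sqrt{2S}\,\operatorname{erf}^{-1}\varepsilon\big)\Big)\qquad\text{for all }S>S^*(\varepsilon).$$

## IV. Outage Probability at Rates Close to $b$

Call an input *circularly symmetric* if $e^{j\theta}X$ has the law of $X$ for every $\theta$. Proper Gaussian inputs and $\infty$-PSK are examples. Let $\bar w(r)$ be the average of $w$ over the circle of radius $r$. Lemma 1.1 gives $\bar w(r)\asymp1/(1+r)$. Since $|X|\le2$ with probability at least $3/4$, a circularly symmetric input has
$$L_\mu(g)=\mathbb E\,\bar w(|g\cdot X|)\ge\frac c{1+|g|}.$$
At a fixed outage level and $S\ge1$, its rate is therefore at most $b-c_\varepsilon/\sqrt S$ for some $c_\varepsilon>0$. The optimal gap (16) is exponentially small in $S$.

Such inputs do become useful when the rate is fixed and the SNR grows. The next theorem covers both regimes.

**Theorem 2.** *Assume (2), $\delta\le\delta_0$ and $S\ge1$. For every $\zeta\in[a^{-2}\ln a,1]$,*
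$$\min\Big\{(1-C\zeta)P_{\rm PSK},\ \frac{c\,\zeta^{2n}}{(\delta^2S)^n}\Big\}\le P^*(\delta,S)\le\min\Big\{P_{\rm PSK},\ \frac C{(\delta^2S)^n}\Big\}.\tag{18}$$
*The last bound holds for the uniform input on the unit sphere. In particular,*
$$P^*(\delta,S)\asymp\min\Big\{1,\ \sqrt{\frac{\ln(1/\delta)}S},\ \frac1{(\delta^2S)^n}\Big\}.\tag{19}$$

*Proof.* For $X$ uniform on the sphere, $\mathbb E|X_1|^{-1}<\infty$. Hence $L_\mu(g)=\mathbb E\,\bar w(|g||X_1|)\le C/|g|$. An outage requires $|g|\le C/\delta$, which gives the upper bound.

Let $\mu$ be optimal. If $\Pr(O_\mu)<c_1\zeta^{2n}(\delta^2S)^{-n}$, Lemma 2 applies. By (9) and (11), $O_\mu$ contains $\mathcal B\cap tO_v$ with $t=1-C\zeta$, provided that $t>0$. Then (7) gives the lower bound, which is trivial when $t\le0$. A small constant $\zeta$ and (9) give (19). ∎

Thus, at rate $b-S^{-s}$ with $s>0$, the optimal outage exponent is $\max\{n(1-2s),\,1/2\}$. Theorem 2 also describes the outage capacity at SNRs below, but comparable to, $S^*(\varepsilon)$.

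**Corollary 1.** *Assume (2), fix $\alpha>0$, and let $S=\alpha\,t_\varepsilon^{-2}\ln(1/\varepsilon)$. As $\varepsilon\to0$,*
$$b-C_\varepsilon(S)=\varepsilon^{\max\{\alpha,\ 1-1/(2n)\}+o(1)}.$$

*Proof.* PSK achieves the exponent $\alpha$ by (16), and the sphere achieves $1-1/(2n)$ by (18). Let $\delta=\varepsilon^s$ with $s$ larger than both. Then $a/\sqrt S\sim t_\varepsilon\sqrt{s/\alpha}$, so $P_{\rm PSK}\ge q(a/\sqrt S)\ge(1+c')\varepsilon$ for some $c'>0$. With $\zeta=a^{-2}\ln a$, the other term in the lower bound of (18) is $\varepsilon^{2n(1-s)+o(1)}\gg\varepsilon$. Hence $P^*>\varepsilon$ for small $\varepsilon$. ∎

With one antenna and Rayleigh fading, the problem is rotation invariant. One might therefore expect $\infty$-PSK to be exactly optimal at a fixed rate and high SNR. This is false for rates close to $b$.

**Theorem 3.** *Let $n=1$ and $G_0\sim\mathcal{CN}(0,1)$. There is $\delta_0(b)>0$ such that, for every $\delta\le\delta_0(b)$ and every $S>0$, no circularly symmetric input is outage-optimal.*

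*Proof.* See Appendix F. ∎

## V. Conclusion

For the fading laws in (2), $2^b$-PSK on one beam achieves the outage capacity of the phase-quantized MISO channel above an SNR threshold, which we located for small outage levels. This is consistent with the poor outage exponent observed in [1], because that observation fixes the rate and Theorem 1 fixes the outage level. For rates close to $b$, Theorem 2 connects the two regimes. The exact optimizer below the threshold remains open, as does the case of several receive antennas.

## Appendix A: Proof of Lemma 1

*Part 1.* The output $Y$ is equivalent to the $M/2$ signs of $\operatorname{Im}\gamma(u+N)$, with $\gamma\in\Gamma/\{\pm1\}$. Their entropies are $\varphi(|\operatorname{Im}\gamma u|)$, and the largest is $\varphi(d)$.

*Part 2.* The density of $\arg(u+N)$ decreases with the angular distance from $u$. Order the sectors by the angular distance of their bisectors from $u$. This gives $W_{(1)}\ge\dots\ge W_{(M)}$ along the whole ray through $u$. With $T_k=\sum_{i\le k}W_{(i)}(ru)$, summation by parts gives
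$$-\frac d{dr}w(ru)=\sum_{k<M}T_k'\log_2\frac{W_{(k)}}{W_{(k+1)}}.$$
For $k\le M/2$, the first $k$ sectors form a convex cone whose closure contains $u$, so $T_k'\ge0$. For $k>M/2$, the remaining sectors form a convex cone whose closure contains $-u$, so again $T_k'\ge0$. If $d>0$, then $T_1'>0$ and $W_{(1)}>W_{(2)}$.

*Part 3.* Let $P(u)=\mathbb Ef(u+N)>0$ with $0\le f\le1$. Differentiate the Gaussian density and split the expectation at $|N|^2=\ln(1/P)$. This gives
$$\|\nabla^kP\|\le CP\,(1+\ln(1/P))^{k/2},\qquad k=1,2.\tag{20}$$
The sector of $u$ has probability at least $1/M$, and every other sector has probability at most $Q(\sqrt2d)$. Put $\eta(t)=-t\log_2t$. For those other sectors, (20) gives
$$|\nabla W_y|+|\nabla\eta(W_y)|\le C(1+d)^2e^{-d^2}.$$
Since $\sum_y\nabla W_y=0$, the gradient bound follows. For every $y$, (20) also gives $\|\nabla^2\eta(W_y)\|\le CW_y(1+\ln(1/W_y))^2\le C$.

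*Parts 4 and 5.* For $M=2$ we have $w=\varphi(\operatorname{Im}u)$, and for $M=4$ we have $w=\varphi(\operatorname{Im}u)+\varphi(\operatorname{Re}u)$. Part 4 and convexity are then immediate.

Let $M\ge8$. By symmetry take $u=re^{j\theta}$ with $0\le\theta\le\pi/M$, and assume $r\ge1$. Put
$$d_1=r\sin\theta,\qquad d_2=r\sin(2\pi/M-\theta),\qquad d_3=r\sin(2\pi/M+\theta),$$
and $p_i=Q(\sqrt2d_i)$. Apart from the sector of $u$ and its two neighbors, all sectors lie at distance at least $d_3$ from $u$. These remote sectors have total probability at most $e^{-d_3^2}$. The other three probabilities are $1-p_1-p_2+e_0$, $p_1-e_1$ and $p_2-e_2$, where each $e_i$ is a sum of remote probabilities. Therefore
$$w=\varphi(d_1)+\varphi(d_2)+\big[\eta(1-p_1-p_2)-\eta(1-p_1)-\eta(1-p_2)\big]+E,$$
where $E$ and its first two derivatives are $O(r^Ce^{-d_3^2})$. To obtain this bound, write
$$\eta(p_i-e_i)-\eta(p_i)=-e_i\int_0^1\eta'(p_i-te_i)\,dt$$
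and apply (20), using $p_i-te_i\ge\min_yW_y\ge ce^{-2r^2}$. The term containing $e_0$ is treated in the same way, using $1-p_1-p_2\ge c$. The remote terms are bounded as in Part 3.

The bracket equals $p_1p_2$ times a smooth function of $(p_1,p_2)$. It and its first two derivatives are thus $O((1+d_2^2)e^{-d_1^2-d_2^2})$. Since $d_3\ge d_2\ge r\sin(\pi/M)$, Part 4 follows.

The functions $d_1,d_2$ are linearly independent linear forms, and $d_1\le d_2$. For large $d_1$, (5) bounds the Hessian of $\varphi(d_1)+\varphi(d_2)$ below by $cd_2^3e^{-d_2^2}$ times the identity. This dominates both error terms, because
$$d_3^2-d_2^2=r^2\sin(4\pi/M)\sin2\theta\ge crd_1.$$
This proves convexity.

Finally, for any $M$, take $s=C/d^2$ with $C$ large. Part 1 and (5) give $w((1+s)u)\le w(u)/2$. Convexity then gives $Dw(u)\ge w(u)/(2s)$. ∎

## Appendix B: Proof of Lemma 2

Let $\mu'$ be the restriction of $\mu$ to $\{|x|\le1+\zeta\}$. By Markov's inequality its mass $m$ is at least $\zeta/2$. Put $\hat x=x/|x|$, choosing any unit vector when $x=0$, and define
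$$V(g)=\mu'\{x:|\ell_{\hat x}(g)|\le1/2\}.$$
Then $L_\mu\ge\varphi(1)V$. With $\delta'=\delta/\varphi(1)$, it follows that $\{V>\delta'\}\subset O_\mu$. We first prove that
$$\mathbb E[V(G);\,G\in O_\mu]\ge cm/\sqrt S.\tag{21}$$

The law of $G$ dominates a constant multiple of the uniform law on $\{|g|\le\sqrt S\}$. Generate that law as $\rho e^{j\theta}\omega$ from independent variables. Here $\omega$ is uniform on the sphere, $\theta$ is uniform on $[0,\pi)$, and $\Pr\{\rho\le r\}=(r^2/S)^n$.

Fix $\omega$. For each $x$ choose $\theta_x\in[0,\pi)$ with $\ell_{\hat x}(e^{j\theta_x}\omega)=0$, so that $|\ell_{\hat x}(\rho e^{j\theta}\omega)|\le\rho|\theta-\theta_x|$. Call $\mu'\{\theta_x\in I\}$ the mass of an interval $I$. Divide $[0,\pi)$ into $\lceil\sqrt S\rceil$ equal cells. If $I$ is a union of consecutive cells, then $V$ is at least the mass of $I$ on the event $\{\theta\in I,\ \rho\le1/(2|I|)\}$. This event has probability
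$$\frac{|I|}\pi(4|I|^2S)^{-n}.\tag{22}$$

Call a cell light if its mass is at most $\delta'$, and heavy otherwise. Suppose that light cells carry mass at least $m/2$. Scan the cells in order, and close an interval whenever its light cells carry more than $\delta'$. This produces $J\ge m/(8\delta')$ disjoint intervals of mass above $\delta'$. By (22) and convexity, the conditional probability of $O_\mu$ is at least
$$cS^{-n}\sum_I|I|^{1-2n}\ge cS^{-n}J^{2n}\ge c\Big(\frac{\zeta^2}{\delta^2S}\Big)^n.$$
For small $c_1$, the hypothesis excludes this case for at least half of the directions $\omega$. For those directions, heavy cells carry mass at least $m/2$. For a single cell, (22) is at least $c/\sqrt S$. Summing over heavy cells proves (21).

The next step is a second-moment overlap argument of the kind used by Córdoba [9]. By Cauchy–Schwarz, (21) and $\Pr(O_\mu)\le Ca/\sqrt S$, we have $\mathbb EV^2\ge cm^2/(a\sqrt S)$. Bounding $\mathbb EV^2$ by (8) gives
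$$\iint\min\Big\{1,\frac1{\sqrt S\sin\psi(\hat x,\hat y)}\Big\}\,d\mu'(x)\,d\mu'(y)\ge\frac{cm^2}a.$$
For large $C$, pairs with $\sin\psi>Ca/\sqrt S$ contribute at most half of the right side. Hence some spherical cap of radius $Ca/\sqrt S$ contains $\hat x$ or $-\hat x$ for a set of $\mu'$-mass at least $cm/a$. Cover this cap by $Ca^{3(2n-1)}$ caps of radius $1/(a^2\sqrt S)$. One of them, with center $v$, accounts for mass at least $c\,a^{-6n}\ln a\ge a^{-6n}$. Let $\mathcal K$ be the corresponding set of points. Since $d$ is even, homogeneous and 1-Lipschitz, (10) follows.

For $g$ in the set in (11) and $x\in\mathcal K$, (10) gives $d(g\cdot x)\le a-(C_1-2)(\ln a)/a$. By (5), $L_\mu(g)\ge c\,a^{-6n}a^{2(C_1-2)}\delta$. This exceeds $\delta$ if $C_1=3n+3$. ∎

## Appendix C: Proof of Lemma 3

*Bounds on $\lambda$.* By (6) and (9), $\lambda\le C\Pr(O)\le Ca/\sqrt S$. We have $r(\omega)\ge1$, because $L\ge\frac34\varphi(2)$ on the unit ball. Since $\Pr(O)\le\varepsilon_0$, the directions with $r(\omega)\le C\sqrt S$ have measure at least $c$. Hence $\lambda\ge cS^{-n}\ge c\delta^{2n}$.

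*A point of small cost.* Let $x'=(1+C_2\zeta)v$ for a large constant $C_2$. We claim that, for $g\notin O$,
$$w(g\cdot x')\le\Lambda(g)\,DL(g),\qquad \Lambda(g)=\begin{cases}a^{-2},&g\in\mathcal B,\\ e^{\kappa|g|^2/(4S)},&g\notin\mathcal B.\end{cases}\tag{23}$$
Put $s=d(g\cdot v)$, $z=|g|/(a^2\sqrt S)$ and $s'=(1+\zeta)(s+z)$. Since $L(g)\le\delta$,
$$\mu\{x:d(g\cdot x)\le a/2\}\le\delta/\varphi(a/2)\le a^{-6n}/2.$$
So a subset of $\mathcal K$ of mass at least $a^{-6n}/2$ satisfies $a/2<d(g\cdot x)\le s'$. Parts 1, 2 and 5 of Lemma 1 give $DL(g)\ge a^{-6n}\varphi(s')$. Also,
$$s'^2\le(1+\zeta)^3(s^2+z^2/\zeta)\le(1+4\zeta)s^2+2z^2/\zeta.$$
By (5),
$$\frac{w(g\cdot x')}{DL(g)}\le Ca^{6n}\exp\Big(-(2C_2-4)\zeta s^2+\frac{2|g|^2}{Sa^2\ln a}\Big).$$
Outside $\mathcal B$ this implies (23). Inside $\mathcal B$, the second term in the exponent is at most $1$, and $s'>a/2$ forces $s\ge a/3$. Choosing $2C_2-4=9(6n+3)$ proves the claim.

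From (6), (14) and (23) we obtain
$$\Psi(x')\le2\lambda/a^2+C\delta^{4n+8}\le3\lambda/a^2.\tag{24}$$

*The variation.* Let $E$ be a bounded set with $\mu(E)>0$, and let $\mu_E=\mu(\cdot\mid E)$. For small $\tau>0$, put
$$\mu_\tau=\mu-\tau\mu_E+\tau[x'],\qquad\Delta=|x'|^2-\int|x|^2d\mu_E.$$
Let $r_\tau(\omega)$ be the radius function of $\mu_\tau$. Dividing the input by $\sqrt{1+\tau\Delta}$ makes it feasible. By optimality,
$$\int\frac{F_\omega\big(\sqrt{1+\tau\Delta}\;r_\tau(\omega)\big)-F_\omega(r(\omega))}\tau\,d\omega\ge0.\tag{25}$$
The integrand is nonpositive where $r(\omega)=\infty$. Elsewhere, with $r=r(\omega)$ and $g=r\omega$, the implicit function theorem shows that it converges as $\tau\downarrow0$ to
$$rf_\omega(r)\Big(\frac{w(g\cdot x')-L_{\mu_E}(g)}{DL(g)}+\frac\Delta2\Big).\tag{26}$$

To pass to the limit we need a uniform upper bound. We have $r_\tau\le\rho_\tau$, where $\rho_\tau\in[r,\infty]$ is the radius at which $L(g)+\tau w(g\cdot x')$ crosses $\delta$. While $\rho_\tau$ is finite, (23) gives $\frac d{d\tau}\ln\rho_\tau\le\Lambda(\rho_\tau\omega)$. It can become infinite only by increasing to $\infty$, because a finite crossing persists under small changes of $\tau$. By (6), the product $\rho f_\omega(\rho)\Lambda(\rho\omega)$ is bounded. Hence $F_\omega(\rho_\tau)\le F_\omega(r)+C\tau$. The dilation in (25) contributes at most $C|\Delta|\tau$.

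The reverse Fatou lemma therefore applies to (25). Together with (24), it gives
$$\int\big(\Psi(x)+\lambda|x|^2\big)\,d\mu_E\le\Psi(x')+\lambda|x'|^2\le\lambda(1+C\zeta).$$
Since $E$ is arbitrary, $\Psi(x)+\lambda|x|^2\le\lambda(1+C\zeta)$ for $\mu$-almost every $x$. Both assertions follow. ∎

## Appendix D: Proof of Lemma 4

By Lemma 3, $|x|\le2$ almost surely. For $g\in\Sigma$, apply Lemma 1.3 separately to the points with $d(g\cdot x)\le a$ and to the others. This gives $|\nabla L(g)|\le Ca\delta$.

Fix $x$ satisfying the conclusions of Lemma 3. Consider a family of parallel segments in $\{|g|\le C\sqrt S,\ d(g\cdot x)\le s\}$, each joining $O$ to its complement. Suppose that their projection along their common direction has $(2n-1)$-dimensional measure at least $\alpha S^{n-1/2}$. Every segment meets $\Sigma$, and projection does not increase area. Thus (14) gives $\Psi(x)\ge c\alpha\varphi(s)/(a\delta\sqrt S)$, and Lemma 3 yields
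$$\alpha\,\varphi(s)\le Ca^2\delta.\tag{27}$$
We construct a family violating (27) unless $x$ has the stated form.

Move $x$ within its orbit so that its angle $\psi$ with $v$ is smallest. If $x=0$, take $\hat x=v$. Let $K_2$ be a large constant.

*Case 1: $\sin\psi\ge K_2a/\sqrt S$.* The slab $U=\{|\ell_{\hat x}(g)|\le1,\ |g|\le\sqrt S\}$ has probability at least $c/\sqrt S$. By (8), its intersection with $\{d(g\cdot v)\le a\}$ has probability at most $C/(K_2\sqrt S)$. For large $K_2$, (13) then shows that $U\setminus O$ has probability at least $c/\sqrt S$. Its volume is therefore at least $cS^{n-1/2}$.

Write $\ell_v=\cos\psi\,\ell_{\hat x}+\sin\psi\,\xi$, where $\xi$ is a unit coordinate orthogonal to $\ell_{\hat x}$. From each point of $U\setminus O$, move in the $\xi$ direction until $\xi=0$. The segment stays in $U$, where $d(g\cdot x)\le2$. Its endpoint has $|\ell_v|\le1$, so it lies in $O$ by (11). Since $U$ has diameter at most $2\sqrt S$, (27) applies with $\alpha=c/\sqrt S$ and $s=2$. This gives $a^2\delta\sqrt S\ge c$. We choose $c_*$ smaller than this constant, so that (12) excludes Case 1.

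*Case 2: $\sin\psi<K_2a/\sqrt S$.* Write $x=t_0e^{j\beta}v+x_\perp$, where $t_0\ge0$, $|\beta|\le\pi/M$, and $x_\perp$ is orthogonal to $v$ in $\mathbb C^n$. Put
$$t=t_0\cos\beta,\qquad y=x-tv,\qquad y_1=t_0|\sin\beta|,\qquad y_2=|x_\perp|.$$
Then $t\le1+C\zeta$ and $|y|=(y_1^2+y_2^2)^{1/2}\le2K_2a/\sqrt S$. Suppose that $t<0.9$ or $|y|>1/(40K\sqrt S)$.

Choose orthonormal real coordinates $\rho,\sigma,\xi,\dots$ for $g$ such that
$$g\cdot v=\rho\pm j\sigma,\qquad \pm\ell_x(g)=t\sigma-y_1\rho-y_2\xi.$$
For $n=1$, omit $\xi$. With $\rho'=\rho-\sigma\cot(\pi/M)$, the second identity becomes
$$\pm\ell_x(g)=t'\sigma-y_1\rho'-y_2\xi,\qquad t'=t-y_1\cot(\pi/M)\in[0,t].$$
Let $h=\min\{800K\sqrt S,\ a/(6|y|)\}$, so that $h\asymp\sqrt S$. Define $U$ by
$$\sigma\in[a+1,a+2],\qquad \rho',\xi\in[h,2h],$$
with all remaining coordinates in $[0,\sqrt S]$. On $U$ we have $|g|\le C\sqrt S$ and $d(g\cdot v)=\sigma>a$. By (13), $U\setminus O$ has volume at least $cS^{n-1/2}$.

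On $U$ we also have $|y|h\le y_1\rho'+y_2\xi\le a/2$. Our supposition implies $t<0.9$ or $|y|h\ge20$. In either case $|\ell_x|\le a-7$ on $U$.

From each point of $U\setminus O$, decrease $\sigma$ by $3$ and keep the other orthonormal coordinates fixed. The endpoint lies in $O$ by (11), and $d(g\cdot x)\le a-1$ along the segment. Thus (27) applies with $\alpha=c$ and $s=a-1$. This is impossible for large $a$, since $\varphi(a-1)\ge c\,\delta e^{2a}$. ∎

## Appendix E: Proof of Proposition 3

Restrict the input to the complex line through a best beam $v$. The density of $G_0\cdot v$ is continuous and satisfies (2). Its upper bound and its lower bounds on discs are uniform in $v$. We may therefore assume $n=1$ and $v=1$. The hypothesis gives $S\ge a^2$.

Let $z=\frac12e^{j\pi/M}$. Consider $(1-\tau)[1]+\tau[z]$, rescaled to unit power. Let $\lambda$ and $\nu$ be defined by (14) for the input $[1]$. As in (26), the derivative of the outage probability at $\tau=0$ is
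$$\int_\Sigma\big(w(gz)-\delta\big)\,d\nu-\frac34\lambda.\tag{28}$$
Differentiation under the integral is valid here. Indeed, $L$ changes by at most $b\tau$, so Lemma 1.5 gives $|\ln r_\tau-\ln r|\le C\tau/\delta$ for small $\tau$, and $rf_\omega(r)$ is bounded.

Write $g=r(\theta)e^{j\theta}\in\Sigma$. For $0<|\theta|\le\pi/M$, (9) gives $r(\theta)\asymp a/|\theta|$, and $d(gz)=\frac12r(\theta)\sin(\pi/M-|\theta|)$. We also have $Dw\ge ca^2\delta$ on $\Sigma$ and $rf_\omega(r)\le Cr^2/S$. By the symmetry of $w$,
$$\int_\Sigma w(gz)\,d\nu\le\frac C{a^2\delta S}\int_0^{\pi/M}r^2\,\varphi\Big(\frac r2\sin\Big(\frac\pi M-\theta\Big)\Big)\,d\theta\le\frac C{a\delta S}.$$
For the last step, the integrand is bounded when $\theta\le\pi/(2M)$. On the remaining range $r\asymp a$, and the integral is $O(a)$.

The angles $\theta\in[a/(M\sqrt S),\,2a/(M\sqrt S)]$ have $r(\theta)\asymp\sqrt S$. They give $\lambda\ge ca/\sqrt S$. Hence (28) is at most $C/(a\delta S)-ca/\sqrt S$, which is negative when $C_*$ is large. ∎

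## Appendix F: Proof of Theorem 3

*A zero of the Fourier transform.* Let $\hat\varphi(\xi)=\int_{\mathbb R}\varphi(s)\cos(\xi s)\,ds$. We show that $\hat\varphi$ takes a negative value. Otherwise $\varphi$ is a characteristic function, since $\varphi(0)=1$.

We use the following theorem [10, Thm. 7.1.1]. A characteristic function that is analytic near $0$ is either entire, or analytic in a horizontal strip with a singularity at a purely imaginary boundary point.

Put $P(s)=Q(\sqrt2s)$, an entire function. On the imaginary axis both $P$ and $1-P$ have real part $1/2$. So $\varphi=h_2(P)$ continues analytically along that whole axis, and $\varphi$ must be entire. Since $P'$ has no zeros, $E=\varphi'/P'$ is entire. The identity $1-P=2^EP$ holds on the real line and hence everywhere. Thus $P$ omits both $0$ and $1$, contradicting Picard's theorem.

It follows that $\hat\varphi$ has a positive zero. As $\hat\varphi$ is analytic, $\hat\varphi'/\hat\varphi$ tends to $+\infty$ just to the right of that zero. Fix $\xi>0$ with
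$$\hat\varphi(\xi)\ne0,\qquad\xi\hat\varphi'(\xi)/\hat\varphi(\xi)>1.\tag{29}$$

*Angular coefficients.* For $m$ divisible by $M$, put $w_m(r)=\frac1{2\pi}\int_0^{2\pi}w(re^{j\theta})\cos m\theta\,d\theta$, so that $w_0=\bar w$. Suppose that $r\to\infty$ and $m/r\to\xi'$. Lemma 1.4, the substitution $s=r\theta$ and dominated convergence give
$$r^{i+1}w_m^{(i)}(r)\to\frac M{2\pi}\int_{\mathbb R}s^i\varphi^{(i)}(s)\cos(\xi's)\,ds,\qquad i=0,1,2.$$
Let $w_0(r_0)=\delta$, and let $m$ be a multiple of $M$ nearest to $\xi r_0$. As $\delta\to0$ we have $r_0\to\infty$. Integration by parts shows that, at $r=r_0$,
$$\frac{rw_0'}{w_0}\to-1,\qquad\frac{rw_0''}{|w_0'|}\to2,\qquad\frac{rw_m'}{w_m}\to-1-\frac{\xi\hat\varphi'(\xi)}{\hat\varphi(\xi)}.\tag{30}$$

*The circle is best among circularly symmetric inputs.* By (30), $s\mapsto w_0(\sqrt s)$ is convex and decreasing on some half-line $[s_0,\infty)$. Its tangent at $r_0^2$ is at most $2\delta$ on $[0,\infty)$. For small $\delta$, this tangent therefore lies below the function on $[0,s_0]$ as well. Hence $\mathbb E\,w_0(r_0|X|)\ge\delta$ for every feasible input. Every circularly symmetric input is thus in outage on $\{|g|<r_0\}$, which is the outage set of $\infty$-PSK.

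*The circle can be improved.* Take $|X|=1$ with phase density $(1+\tau\cos m\theta)/(2\pi)$. This input is $\Gamma$-invariant, and
$$L(re^{j\theta})=w_0(r)+\tau w_m(r)\cos m\theta.$$
For small $t$, let $\varrho(t)$ be the solution near $r_0$ of $w_0(\varrho)+tw_m(\varrho)=\delta$. Put $F(r)=1-e^{-r^2/S}$. The outage probability is the average of $F(\varrho(\tau\cos m\theta))$ over $\theta$. Implicit differentiation shows that it equals
$$F(r_0)+\frac{\tau^2}4F'\Big(\frac{w_m}{w_0'}\Big)^2\Big[\frac{F''}{F'}+\frac{w_0''}{|w_0'|}+\frac{2w_m'}{w_m}\Big]+O(\tau^3),$$
with all functions evaluated at $r_0$. For every $S$ we have $r_0F''/F'\le1$. By (30), $r_0$ times the bracket is at most $1-2\xi\hat\varphi'(\xi)/\hat\varphi(\xi)+o(1)$, uniformly in $S$. By (29) this is negative for small $\delta$. A small $\tau\ne0$ therefore gives an outage probability below $F(r_0)$. ∎

## References

[1] N. I. Bernardo, J. Zhu, and J. Evans, "Is phase shift keying optimal for channels with phase-quantized output?" in *Proc. IEEE ISIT*, 2021, arXiv:2101.09896.

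[2] N. I. Bernardo, J. Zhu, and J. Evans, "On the capacity-achieving input of channels with phase quantization," *IEEE Trans. Inf. Theory*, vol. 68, no. 9, pp. 5866–5888, 2022.

[3] J. Singh, O. Dabeer, and U. Madhow, "On the limits of communication with low-precision analog-to-digital conversion at the receiver," *IEEE Trans. Commun.*, vol. 57, no. 12, 2009.

[4] J. Mo and R. W. Heath, "Capacity analysis of one-bit quantized MIMO systems with transmitter channel state information," *IEEE Trans. Signal Process.*, vol. 63, no. 20, 2015.

[5] S. Krone and G. Fettweis, "Fading channels with 1-bit output quantization: Optimal modulation, ergodic capacity and outage probability," in *Proc. IEEE Inf. Theory Workshop*, 2010.

[6] S. Gayan, R. Senanayake, H. Inaltekin, and J. Evans, "Low-resolution quantization in phase modulated systems: Optimum detectors and error rate analysis," *IEEE Open J. Commun. Soc.*, 2020, arXiv:1902.10896.

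[7] E. Abbe, S.-L. Huang, and E. Telatar, "Proof of the outage probability conjecture for MISO channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013, arXiv:1103.5478.

[8] I. C. Abou-Faycal, M. D. Trott, and S. Shamai, "The capacity of discrete-time memoryless Rayleigh-fading channels," *IEEE Trans. Inf. Theory*, vol. 47, no. 4, 2001.

[9] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[10] E. Lukacs, *Characteristic Functions*, 2nd ed. London: Griffin, 1970.
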